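# Almost-Everywhere Convergence of Grassmann Steepest Descent With Safeguarded Exact Line Search for Every Hermitian Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Manton proved that steepest descent with the optimal step size finds a minimal eigenvector of a Hermitian matrix from every start that is not orthogonal to the minimal eigenspace. This paper treats subspaces of any dimension $p$. For every Hermitian matrix, with no assumption on gaps or multiplicities, the iteration converges to a minimal invariant subspace from all starts outside a closed set of Hausdorff codimension at least one. The line search may stop at its first local minimizer. It may also go to its global minimizer, subject to a safeguard that is unnecessary when all sums of $p$ eigenvalues are distinct. When $\lambda_p<\lambda_{p+1}$, the block form of Manton's nonorthogonality condition is shown to be sufficient if and only if $\lambda_1=\lambda_p$ or $\lambda_{p+1}=\lambda_n$. A shifted iteration, also equal to Manton's for $p=1$, makes the condition sufficient whenever $\lambda_p<\lambda_{p+1}$ and has explicit global rates.**

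***Index Terms*—Eigenvalue problems, exact line search, global convergence, Grassmann manifold, saddle points.**

## I. Introduction

This paper determines the limit of steepest descent with exact line search for the cost function
$$f(X)=\tfrac12\operatorname{tr}\{X^HAX\},\qquad X^HX=I,$$
where $X$ is $n$-by-$p$ and $A$ is Hermitian with eigenvalues $\lambda_1\le\cdots\le\lambda_n$. The cost depends only on the range of $X$. Its critical points are the invariant subspaces of $A$, and those that minimize it are called minimal.

For $p=1$, Manton [11, Th. 28] showed that the limit is minimal unless the start is orthogonal to the eigenspace of $\lambda_1$. Three extensions to arbitrary $p$ are proved here.

1) For every $A$, the limit is minimal for all starts outside a closed set of Hausdorff codimension at least one (Theorem 10). The permitted exact line searches are given in Definition 1.
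2) Among matrices with $\lambda_p<\lambda_{p+1}$, those for which nonorthogonality guarantees a minimal limit are characterized (Theorem 6). For all the others, a single step can remove a wanted eigenvector permanently.
3) If $\lambda_p<\lambda_{p+1}$, a different curve with the same initial velocity restores the guarantee, with a linear rate from the first iteration (Theorem 12).

### A. Applications

Special spectra are common in subspace problems. The covariance matrix of a few signals in white noise has a repeated eigenvalue. The second-difference matrix has $\lambda_j+\lambda_{n+1-j}$ independent of $j$. In such cases, saddle points can form manifolds or share a cost value. Theorem 10 applies to each such matrix as given, without perturbing it.

### B. Related Work

The vector case goes back to Hestenes and Karush [6], [8], and sharp rates appear in [9]. For $p>1$, Armijo steps are analyzed in [1], and a method that minimizes over a whole $2p$-dimensional space is analyzed in [14]. Alimisis and Vandereycken [4, Th. 12] obtain a linear rate for geodesic steps, assuming a gap, an initial distance below $\pi/2$, and a step bound depending on that distance.

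The closest work is that of Alimisis, Saad and Vandereycken [3]. They develop the block exact line search used here and study convergence to critical points and local convergence to the minimum. The present question is which critical point is reached from a general start.

Lee *et al.* [10] proved that small constant steps almost never lead to a strict saddle, and raised the question for greedy steps. Muşat and Boumal treat a stabilized Armijo rule [12] and prescribed step sequences [13]. These proofs first confine the bad trajectories to a small set near a saddle, and then show that its preimages are small.

The same plan is followed here, but neither part carries over directly. The exact line search map is in general not differentiable at a saddle, and it has no step-size parameter that could be chosen generically. The first difficulty is handled by perturbing the two-step asymptotics of Akaike [2] and Forsythe [5]. The second is handled by proving that the line search equation is irreducible on a suitable family of subspaces, whatever the eigenvalues are.

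### C. Outline of Paper

Section II defines the algorithm, and Section III proves that it converges. Section IV treats the nonorthogonality condition. Sections V and VI give the local and global parts of the main proof, which Section VII completes. Section VIII presents the shifted iteration. Sections IX and X discuss the scope of the results and conclude.

*Notation:* The scalars may be real or complex, and $1\le p<n$. Norms are Frobenius norms, with $\langle Y,Z\rangle=\Re\operatorname{tr}\{Z^HY\}$. The range of $X$ is $\lfloor X\rfloor$, and functions of a subspace are evaluated on any orthonormal basis. Orthonormal eigenvectors of $A$ are $v_1,\dots,v_n$, and $V=[v_1\cdots v_p]$. It is assumed that $L=\lambda_n-\lambda_1>0$, since otherwise every subspace is minimal.

The Grassmann manifold $Gr(n,p)$ has real dimension $D$. A set is *thin* if its Hausdorff dimension is at most $D-1$. Countable unions and locally Lipschitz images of thin sets are thin. So is the zero set of a real-analytic function on $Gr(n,p)$ that is not identically zero.

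## II. Exact Line Search on the Grassmann Manifold

Put $H=X^HAX$ and $R=AX-XH$. The residual $R$ is the gradient of $f$. The projection of [11] gives the search curve and its cost
$$\Psi(X,\gamma)=\lfloor X-\gamma R\rfloor,\qquad \phi(\gamma)=f(\Psi(X,\gamma)).$$

As in [3], rotate the basis so that the columns of $R$ are orthogonal. Write the nonzero ones as $\sigma_iu_i$, with $\sigma_i>0$ and $\|u_i\|=1$. Let $x_i$ be the corresponding columns of $X$, and put $\beta_i=u_i^HAu_i-x_i^HAx_i$. The columns of $X-\gamma R$ are orthogonal and $u_i^HAx_i=\sigma_i$, so
$$\phi(0)-\phi(\gamma)=\sum_i\sigma_i^2\,\frac{\gamma-\frac12\beta_i\gamma^2}{1+\gamma^2\sigma_i^2},\tag{1}$$
$$-\phi'(\gamma)=\sum_i\sigma_i^2\,\frac{1-\beta_i\gamma-\gamma^2\sigma_i^2}{(1+\gamma^2\sigma_i^2)^2}.\tag{2}$$
Clearing denominators gives the *line search polynomial*
$$N(\gamma)=-\Delta^2\phi'(\gamma),\qquad \Delta=\det(I+\gamma^2R^HR).$$
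If $R$ has rank $r\ge1$, then $N$ has degree $4r-2$. Moreover, $\phi'$ is negative at zero and positive for large $\gamma$, so $\phi$ has a global minimizer on $(0,\infty)$.

*Definition 1 (Admissible Step):* Fix any $\eta>0$. A step $\gamma>0$ is admissible if the following hold.

- **S1)** $\phi'(\gamma)=0$, and $\phi(\gamma)\le\phi(t)$ for $0\le t\le\gamma$.
- **S2)** Either $\phi(t)\le\phi(0)$ for $0\le t\le\gamma$, or $\phi(0)-\phi(\gamma)\ge\eta\|R\|$.

Condition S2) is waived if the $\binom np$ sums $\lambda_{i_1}+\cdots+\lambda_{i_p}$, $i_1<\cdots<i_p$, are distinct.

The first local minimizer of $\phi$ is always admissible. A global minimizer is admissible unless reaching it requires climbing above $\phi(0)$ for a gain below $\eta\|R\|$.

*Algorithm 2 (Block Steepest Descent):*

1) Choose $X$ with $X^HX=I$.
2) Compute $R$. If $R=0$, then stop.
3) Choose any admissible $\gamma$.
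4) Replace $X$ by an orthonormal basis of $\lfloor X-\gamma R\rfloor$. Go to Step 2.

Any resulting sequence $X_0,X_1,\dots$ is called a *run*. The limit of a finite run is its last term. For $p=1$, (2) has only one positive zero, and Algorithm 2 is [11, Algorithm 27].

*Lemma 3:* Every admissible step satisfies $\gamma>1/(2L)$ and $\phi(0)-\phi(\gamma)\ge\|R\|^2/(3L)$.

*Proof:* Shifting $A$ by $(\lambda_1+\lambda_n)/2$ shows that $\sigma_i\le L/2$. Also $|\beta_i|\le L$. Thus (2) is positive on $[0,1/(2L)]$, and (1) is at least $6\|R\|^2/(17L)$ at the right endpoint. Apply S1). □

## III. Convergence to an Invariant Subspace

### A. Local Coordinates

Let the columns of $X_*$ be orthonormal eigenvectors, and put $H_*=X_*^HAX_*$. The Hessian $Z\mapsto AZ-ZH_*$ is self-adjoint on $\{Z:X_*^HZ=0\}$. Its eigenvalues are the differences between eigenvalues of $A$ on $\lfloor X_*\rfloor^\perp$ and on $\lfloor X_*\rfloor$. Let $S$ be its restriction to its range. Then $S$ is invertible, and it has a negative eigenvalue if $\lfloor X_*\rfloor$ is not minimal.

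The unitary matrices commuting with $A$ preserve the cost and the algorithm. The invariant subspaces form finitely many compact orbits of this group. The kernel of the Hessian is the tangent space to the orbit of $\lfloor X_*\rfloor$. Choose an analytic family $Q(c)$ in the group, with $Q(0)=I$, that parameterizes this orbit locally. Then
$$(c,z)\mapsto Q(c)\lfloor X_*+S^{-1}z\rfloor$$
is an analytic chart. The coordinate $c$ is restricted to a small closed ball, and is absent if the orbit is a point.

The residual of $\lfloor X_*+Z\rfloor$ is $AZ-ZH_*+O(\|Z\|^2)$. Hence, for bounded $\gamma$,
$$f=f(X_*)+O(\|z\|^2),\qquad \|R\|^2=\|z\|^2+O(\|z\|^3),\tag{3}$$
$$-\phi'(\gamma)=\|z\|^2-\gamma\langle z,Sz\rangle+O(\|z\|^3),\tag{4}$$
$$\Psi(c,z,\gamma)=(c,(I-\gamma S)z)+O(\|z\|^2).\tag{5}$$
The remainders are analytic, and those in (3) and (4) do not depend on $c$.

Write $z=\rho y$ with $\|y\|=1$, and put $a(y)=\langle y,Sy\rangle$. Divide (4) by $\rho^2$ and apply the implicit function theorem. If $a(y)\ge a_0>0$ and $\rho$ is small enough in terms of $a_0$, then the smallest positive zero of $\phi'$ is simple and equals
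$$\gamma=1/a(y)+\rho\,\chi(\rho,y),\tag{6}$$
where $\chi$ is analytic, including at $\rho=0$. Let $\Phi$ denote the iteration map that uses the smallest positive zero.

### B. Convergence of Every Run

*Proposition 4:* Every run converges to an invariant subspace. For an infinite run, $\|R_k\|$ and the distance to the limit are bounded by geometrically decaying sequences, and the steps $\gamma_k$ are bounded. For large $k$, the run follows $\Phi$, and $a(y_k)$ is bounded below by a positive constant in any of the above charts around the limit.

*Proof:* Consider an infinite run. By Lemma 3, $f(X_k)$ decreases to some $f_\infty$ and $R_k\to0$. All limit points are therefore invariant subspaces of cost $f_\infty$. Cover these by finitely many charts. By (3), there is $C>0$ such that, for large $k$,
$$f(X_k)-f_\infty\le C\|R_k\|^2.\tag{7}$$
Together with Lemma 3, this gives geometric decay of $f(X_k)-f_\infty$ and of $\|R_k\|$.

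Put $\kappa_k=\sum_i\sigma_i^2\beta_i/\|R_k\|^2$. By (2),
$$-\phi'(t)/\|R_k\|^2=1-\kappa_kt+o(1),\tag{8}$$
uniformly on bounded intervals, together with its derivative.

Suppose that $k$ is large and $\kappa_k<1/(8C)$. Then (8) exceeds $1/3$ on $[0,4C]$. By S1), the cost falls by at least $4C\|R_k\|^2/3$, contrary to (7). Thus $\kappa_k\ge1/(8C)$ eventually.

Integrating (8) gives $\phi(3/\kappa_k)>\phi(0)$ for large $k$. By (7), the decrease is eventually below $\eta\|R_k\|$. Therefore S2) forces $\gamma_k<3/\kappa_k$.

If S2) is waived, only one invariant subspace has cost $f_\infty$, so the run converges to it. The principal angles $\arctan(\gamma_k\sigma_i)$ between successive iterates then tend to zero. Setting (2) to zero gives $\gamma_k(\kappa_k+o(1))=1+o(1)$.

In both cases the steps are bounded, and by (8) each late step is the smallest positive zero. The distances between successive iterates are at most $\gamma_k\|R_k\|$, which gives geometric convergence. Finally, comparison of (4) and (8) gives $a(y_k)=\kappa_k+o(1)$. □

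## IV. The Nonorthogonality Condition

If $Av=\lambda v$, then
$$v^H(X-\gamma R)=v^HX\,[I+\gamma(H-\lambda I)].\tag{9}$$
In particular, once an iterate is orthogonal to an eigenvector, so are all later iterates.

*Lemma 5:* Let $\Pi$ be the orthogonal projector onto the eigenspace $E$ of $\lambda_1$. The limit $X_\infty$ of any run satisfies $\lfloor X_\infty\rfloor\cap E=\Pi\lfloor X_0\rfloor$.

*Proof:* The matrix $(X-\gamma R)(I+\gamma^2R^HR)^{-1/2}$ is an orthonormal basis of the next iterate. Since $H-\lambda_1I$ is positive semidefinite, (9) gives
$$\|v^HX_{k+1}\|\ge(1+\gamma_k^2\|R_k\|^2)^{-1/2}\|v^HX_k\|,\qquad v\in E.$$
The product of these factors is positive by Proposition 4. Hence $v^HX_\infty=0$ if and only if $v^HX_0=0$, which means that $\Pi\lfloor X_\infty\rfloor=\Pi\lfloor X_0\rfloor$. Invariance of the limit gives $\Pi\lfloor X_\infty\rfloor=\lfloor X_\infty\rfloor\cap E$. □

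For $p=1$, this recovers [11, Th. 28].

There is also a dual statement. Let $X_\perp$ be an orthonormal basis of $\lfloor X\rfloor^\perp$. Its residual for $-A$ is $-XR^HX_\perp$, of norm $\|R\|$, and
$$\lfloor X-\gamma R\rfloor^\perp=\lfloor X_\perp+\gamma XR^HX_\perp\rfloor.$$
The two line search costs differ by a constant. Thus the orthogonal complements of a run for $A$ form a run for $-A$.

*Theorem 6 (Validity of the Nonorthogonality Condition):* Assume $\lambda_p<\lambda_{p+1}$. The following are equivalent.

1) Every run with $V^HX_0$ invertible converges to $\lfloor V\rfloor$.
2) Either $\lambda_1=\lambda_p$ or $\lambda_{p+1}=\lambda_n$.

*Proof:* If $\lambda_1=\lambda_p$, Lemma 5 gives 1). If $\lambda_{p+1}=\lambda_n$, apply it to the complements, noting that $V^HX_0$ is invertible if and only if $V_\perp^H(X_0)_\perp$ is.

Now suppose that $d_1=\lambda_p-\lambda_1$ and $d_2=\lambda_n-\lambda_{p+1}$ are positive. Let $X_0$ have columns $x,x',v_2,\dots,v_{p-1}$, where $x$ and $x'$ are the normalizations of
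$$\cos\theta\,v_1+\sin\theta\,v_p+\epsilon(sv_{p+1}+tv_n),\qquad \epsilon v_1+\cos\omega\,v_{p+1}+\sin\omega\,v_n.$$
Here $\theta,\omega\in(0,\pi/2)$, and $(s,t)$ is the unique solution of
$$\cos\theta+s\cos\omega+t\sin\omega=0,$$
$$\lambda_1\cos\theta+\lambda_{p+1}s\cos\omega+\lambda_nt\sin\omega=0.$$
These equations make $X_0$ orthonormal and $H$ diagonal. The matrix $V^HX_0$ is invertible whenever $\epsilon\ne0$.

At $\epsilon=0$, the sum (2) has two terms. Their numerators are positive multiples of
$$(1-\gamma d_1\cos^2\theta)(1+\gamma d_1\sin^2\theta),\qquad (1-\gamma d_2\cos^2\omega)(1+\gamma d_2\sin^2\omega).$$
Their positive zeros are $\tau_1=1/(d_1\cos^2\theta)$ and $\tau_2(\omega)=1/(d_2\cos^2\omega)$. Fix $\theta$ and $\omega_0$ so that these agree.

At $(\epsilon,\omega)=(0,\omega_0)$, the polynomial $N$ has degree six and exactly one zero in $[0,\infty)$, which is simple. Since $R$ always has rank at most two in this family, the same holds nearby. There the step $\gamma(\epsilon,\omega)$ is forced and continuous.

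For $\omega\ne\omega_0$, the step $\gamma(0,\omega)$ lies strictly between $\tau_1$ and $\tau_2(\omega)$. At $\epsilon=0$ we also have $\lambda_p-x^HAx=1/\tau_1$. Hence
$$1+\gamma(\epsilon,\omega)(x^HAx-\lambda_p)$$
takes both signs near $\omega_0$ when $\epsilon=0$. By continuity, it has a zero in $\omega$ for each small $\epsilon\neq0$. For that start, (9) gives $v_p^HX_k=0$ for all $k\ge1$, so 1) fails. □

## V. Runs With a Nonminimal Limit

The following form of the center-stable manifold theorem is used; see [7, Th. 5.1] and [13, Sec. 2.1]. Let a map be $C^1$ near a fixed point at which its differential has an eigenvalue of modulus greater than one. Then the fixed point has a neighborhood $U$ such that all points whose forward orbits stay in $U$ lie on a Lipschitz graph of positive codimension. The map need not be invertible.

*Proposition 7:* There is a thin set $\mathcal T$ that is visited by every infinite run with a nonminimal limit.

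*Proof:* The interiors of finitely many charts cover the nonminimal invariant subspaces, so it suffices to work in one chart. Fix a unit vector $e$ with $Se=-\zeta e$ and $\zeta>0$. Define
$$w(y)=(a(y)I-S)y,\qquad b(y)=\|w(y)\|,$$
and let a subscript $k$ denote evaluation at $y_k$. Note that $\langle w_k,y_k\rangle=0$. By Proposition 4, (5) and (6), $\sum\rho_k<\infty$ and
$$z_{k+1}=(\rho_k/a_k)\,(w_k+O(\rho_k)).\tag{10}$$

If $b_k^2\ge\rho_k$ and $k$ is large, then $y_{k+1}=w_k/b_k+O(\rho_k/b_k)$. Self-adjointness gives
$$\langle w_{k+1},y_k\rangle=\langle y_{k+1},w_k\rangle+(a_{k+1}-a_k)\langle y_{k+1},y_k\rangle=b_k+O(\rho_k/b_k).\tag{11}$$
The left side is at most $b_{k+1}$. Therefore, for some $C\ge1$,
$$b_{k+1}^2\ge b_k^2-C\rho_k.\tag{12}$$
This is trivial if $b_k^2<\rho_k$, so it holds for all large $k$. The bounded sequence $b_k$ consequently has a limit $b$.

*Case 1: $b>0$.* Put $T(y)=w(y)/b(y)$, so that $y_{k+1}=T(y_k)+O(\rho_k)$. By (11), $\langle y_{k+2},y_k\rangle\to1$, and hence $y_{k+2}-y_k\to0$. Each limit point $y$ of $(y_{2k})$ thus satisfies $T^2(y)=y$, that is,
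$$q(S)y=b^2y,\qquad q(t)=(a(y)-t)(a(T(y))-t).$$
Since $q$ is quadratic and $b>0$, the vector $y$ has components in exactly two eigenspaces of $S$. If their eigenvalues are $\mu,\nu$ and their squared norms are $\alpha,1-\alpha$, then $b^2=\alpha(1-\alpha)(\mu-\nu)^2$.

The list of norms of the spectral components of $y_{2k}$ therefore has finitely many limit points. Its increments tend to zero, so it converges. In a double step, each of the two surviving components is multiplied by a real number tending to one, up to an error $O(\rho_{2k})$. The changes in its direction are summable. Hence $y_{2k}$ converges to some $y_*$. From now on, $q,\mu,\nu$ refer to $y_*$.

Let $(c_*,0)$ be the limit of the run. Both $a(\cdot)$ and $b(\cdot)$ are positive at $y_*$ and $T(y_*)$. By (5) and (6), $\Phi^2$ written in the variables $(c,\rho,y)$ extends analytically across $\rho=0$ near $(c_*,0,y_*)$. It fixes this point, and it acts as $T^2$ on the invariant set $\{c=c_*,\ \rho=0\}$.

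By (10), $\rho_{2k+2}/\rho_{2k}\to b^2/q(0)$. Since $\rho_k\to0$,
$$q(\mu)=q(\nu)=b^2\le q(0)<q(-\zeta).$$
Thus $e$ is orthogonal to both surviving eigenspaces. The derivatives of $a(\cdot)$ and $b(\cdot)$ in the direction $e$ vanish at $y_*$ and $T(y_*)$. It follows that $e$ is an eigenvector of the differential of $T^2$, with eigenvalue $q(-\zeta)/b^2>1$.

Apply the center-stable theorem at every fixed point that arises in this way. By Lindelöf's lemma, countably many of the resulting neighborhoods cover all such points. Each run of Case 1 visits one of the corresponding graphs. Their images under $(c,\rho,y)\mapsto(c,\rho y)$ form a thin set.

*Case 2: $b=0$.* By (10), $\rho_{k+1}/\rho_k\to0$. Summing (12) from $k$ onward gives $b_k^2=O(\rho_k)$, and then $\rho_{k+1}=O(\rho_k^{3/2})$. Some eigenvalue $\mu$ of $S$ lies within $b_k$ of $a_k$. It is positive for large $k$, and $\|(S-\mu I)y_k\|\le2b_k$.

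For positive eigenvalues $\mu$, define
$$\Omega(\mu,\epsilon)=\{(c,\rho y):0<\rho\le\epsilon^3,\ \|(S-\mu I)y\|\le\epsilon\}.$$
Put $\epsilon_j=\epsilon_0^{(4/3)^j}$, where $\epsilon_0$ is small and depends only on the chart. Let $\mathcal T'$ consist of the points whose $j$th iterate under $\Phi$ lies in some $\Omega(\mu_j,\epsilon_j)$ for every $j\ge0$. Every run of Case 2 visits $\mathcal T'$, because eventually $\rho_{k+1}\le\rho_k^{4/3}$ and $2b_k\le\rho_k^{1/3}$. It remains to show that $\mathcal T'$ is thin. Constants below depend only on the chart.

For two points of $\Omega(\mu,\epsilon)$,
$$|a(y)-a(y')|=|\langle y-y',(S-\mu I)(y+y')\rangle|\le2\epsilon\|y-y'\|,$$
and $\rho'\|y-y'\|\le2\|z-z'\|$. By (6), their steps satisfy
$$|\gamma-1/\mu|\le C\epsilon,\qquad \rho'|\gamma-\gamma'|\le C\epsilon\|z-z'\|.$$
The remainder in (5) has derivatives $O(\rho)$ in $(c,z)$ and $O(\rho^2)$ in $\gamma$. After enlarging $C$, it follows that $\Phi(c,z)-(c,(I-S/\mu)z)$ is $C\epsilon$-Lipschitz on $\Omega(\mu,\epsilon)$.

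Take two points of $\mathcal T'$ with the same $\mu_0,\dots,\mu_{k-1}$. Let $\delta_j$ be the difference of their $j$th iterates, and let $u_j$ be its component along $e$. For $j<k$ and a constant $K$ independent of $\epsilon_0$,
$$\|\delta_j\|\le K^j\|\delta_0\|,\qquad |u_{j+1}|\ge(1+\zeta/\mu_j)|u_j|-C\epsilon_jK^j\|\delta_0\|.$$
Choose $\epsilon_0$ so that $C\sum_j\epsilon_jK^j\le1/2$. Since $|u_k|\le2\epsilon_k$, summation gives $|u_0|\le2\epsilon_k+\frac12\|\delta_0\|$. Hence
$$|u_0|\le4\epsilon_k+\|\delta_0-u_0e\|.$$

Divide the hyperplane orthogonal to $e$ into cubes of side $\epsilon_k$. The points with given $\mu_0,\dots,\mu_{k-1}$ lying over one cube form a set of diameter $O(\epsilon_k)$. There are at most $D^k$ such sequences. Thus $O(D^k\epsilon_k^{1-D})$ sets of diameter $O(\epsilon_k)$ cover $\mathcal T'$. Since $D^k\epsilon_k^t\to0$ for every $t>0$, the set $\mathcal T'$ is thin. □

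## VI. Nondegeneracy of the Line Search

This section rules out the possibility that a step sends a large set into $\mathcal T$. It assumes
$$\lambda_1<\lambda_p,\qquad\lambda_{p+1}<\lambda_n,\tag{13}$$
since Lemma 5 will handle the other matrices. A gap between $\lambda_p$ and $\lambda_{p+1}$ is not assumed.

### A. An Irreducible Polynomial

Let $m$ be the largest multiplicity of an eigenvalue of $A$, and put $r=\min\{p,n-p,n-m\}$. By (13), $r\ge2$. Since $R=(I-XX^H)(A-\lambda I)X$ for every $\lambda$, the rank of $R$ never exceeds $r$. Hence $N$ always has degree at most $4r-2$.

Put $s=\max\{r,m\}$. Then $r+s\le n$, the pairs $\{i,i+s\}$ for $1\le i\le r$ are disjoint, and $h_i=(\lambda_{i+s}-\lambda_i)/2$ is positive. Consider the torus of subspaces spanned by
$$\cos\theta_i\,v_i+\sin\theta_i\,v_{i+s},\qquad i=1,\dots,r,\tag{14}$$
and by a fixed choice of $p-r$ of the remaining $n-2r$ eigenvectors.

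With $\xi_i=-h_i\cos2\theta_i$, one has $\sigma_i^2=h_i^2-\xi_i^2$ and $\beta_i=-2\xi_i$. On this torus, $N$ is therefore
$$N_0(\xi,\gamma)=\sum_{i=1}^r n_i\prod_{l\ne i}q_l^2,$$
where
$$n_i=(h_i^2-\xi_i^2)\big((1+\gamma\xi_i)^2-\gamma^2h_i^2\big),\qquad q_i=1+\gamma^2(h_i^2-\xi_i^2).$$
Its degree in $\gamma$ is $4r-2$.

*Lemma 8:* For every $r\ge2$ and all $h_1,\dots,h_r>0$, the polynomial $N_0$ is irreducible in $\mathbb C[\xi,\gamma]$.

*Proof:* Fix a small real $\gamma\neq0$. Then $\gamma^2n_i/q_i^2=\psi_{\gamma h_i}(\gamma\xi_i)$, where
$$\psi_h(t)=\frac{(h^2-t^2)((1+t)^2-h^2)}{(1+h^2-t^2)^2},\qquad \psi_h'(t)=2\,\frac{-t(1+t)^3+h^2(1+3t)+h^4}{(1+h^2-t^2)^3}.$$
For small $h\ne0$, the map $\psi_h$ has degree four on the Riemann sphere. Its six critical points are its two double poles and the four zeros of the last numerator.

As $h\to0$, one of these zeros satisfies $t\sim h^2$, and its critical value is asymptotic to $h^2$. The other three satisfy $(1+t)^3\sim2h^2$. For them, $h=o(|1+t|)$, so their critical values tend to $-1/4$. Consequently, for small $\gamma$, the maps $g_1=n_1/q_1^2$ and $g_2=-n_2/q_2^2$ have no finite critical value in common.

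Suppose first that $r=2$. A standard monodromy argument now applies (cf. [15]). Let $B$ be $\mathbb C$ with the critical values of $g_1,g_2$ and their values at infinity removed. Apart from finitely many points, the curve $N_0=0$ is
$$\{(\xi_1,\xi_2):g_1(\xi_1)=g_2(\xi_2)\in B\}.$$
This is a 16-sheeted covering of $B$ on which $\partial N_0/\partial\xi_1\ne0$.

The fundamental group of $B$ is generated by one loop around each removed point. The loops around critical values of $g_1$ generate a group that is transitive on the fiber of $g_1$ and fixes the fiber of $g_2$. The same holds with the indices exchanged. The action on pairs is therefore transitive, and the covering is connected. Hence $N_0(\cdot,\gamma)$ is irreducible.

For $r>2$, fix $j\ne1$ and set $\xi_l=h_l$ for $l\notin\{1,j\}$. This gives the two-variable polynomial just treated. Its degrees in $\xi_1$ and $\xi_j$ are still four, so the corresponding degrees of any factor of $N_0(\cdot,\gamma)$ do not drop. In a factorization into two factors, one is therefore free of both $\xi_1$ and $\xi_j$. The other involves $\xi_1$, so the free factor is the same for every $j$. It is thus constant.

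Irreducibility for all small $\gamma\ne0$ shows that, in any factorization in $\mathbb C[\xi,\gamma]$, one factor depends on $\gamma$ alone. Setting $\xi_l=h_l$ for all $l\ge2$ reduces $N_0$ to $n_1$, which is a nonzero polynomial in $\xi_1$ for every complex $\gamma$. That factor has no zero and is constant. □

### B. Preimages of Thin Sets

*Proposition 9:* Assume (13). There is a closed thin set $\mathcal Z$, containing all invariant subspaces, outside which $N$ has degree $4r-2$ and each real zero of $N$ is simple and defines a local diffeomorphism $X\mapsto\Psi(X,\gamma(X))$. Consequently, the set of subspaces from which an admissible step leads into a given thin set is thin.

*Proof:* Represent a subspace by its projector $P=XX^H$. With $F=(I-P)AP$, the projector onto $\Psi$ is
$$(P-\gamma F)(I+\gamma^2F^HF)^{-1}(P-\gamma F)^H.$$
Thus $\Delta\Psi$ and $N$ are polynomial in $\gamma$ and the real coordinates of $P$.

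On the real space of Hermitian matrices, the orthogonal projection onto the tangent space at $P$ is $\pi W=PW(I-P)+(I-P)WP$. Define
$$MW=\Delta^2\big\{(\partial_\gamma N)\,\partial_P\Psi[\pi W]-\partial_PN[\pi W]\,\partial_\gamma\Psi\big\},$$
$$J=(\partial_\gamma N)\det(M^*M+I-\pi),$$
where $M^*$ is the adjoint. Then $J$ is also polynomial. By implicit differentiation, $J\ne0$ at a real zero of $N$ exactly when the zero is simple and the associated map has invertible differential.

The function $J$ is invariant under unitary matrices commuting with $A$. Changing the sign of $v_{i+s}$ shows that its restriction to (14) is even in each $\theta_i$. The entries of $P$ are affine in $\cos2\theta_i$ and $\sin2\theta_i$, so this restriction is a polynomial $J_0(\xi,\gamma)$.

We next find a point with $N_0=0$ and $J_0\ne0$. Use the chart centered at the point of (14) with $\theta_2=\pi/2$ and all other angles zero. Varying $\theta_1,\theta_2$ keeps $c=0$ and moves $z$ in a real plane on which $S$ has eigenvalues $2h_1$ and $-2h_2$. Choose a unit vector $y$ in this plane such that $a=a(y)$ is positive and is not an eigenvalue of $S$.

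By (5) and (6), as $\rho\to0$ the differential of $\Phi$ at $(0,\rho y)$ tends to a block diagonal map. Its $c$-block is the identity. Its $z$-block is the differential at $y$ of $z\mapsto z-\|z\|^2Sz/\langle z,Sz\rangle$, namely
$$\Big(I-\frac2a\,Sy\,\langle y,\cdot\rangle\Big)\Big(I-\frac Sa\Big).$$
The determinant is $-\det(I-S/a)\ne0$. A small $\rho>0$ gives the required point.

Hence $N_0$ does not divide $J_0$. By Lemma 8, their resultant with respect to $\gamma$ is a nonzero polynomial in $\xi$. The degree $4r-2$ of $N$ is attained on the torus, so the resultant of $N$ and $J$ is not identically zero on $Gr(n,p)$.

Let $\mathcal Z$ be the zero set of this resultant times the coefficient of $\gamma^{4r-2}$ in $N$. It is closed and thin, and it contains the points where $R=0$. Outside it, $N$ and $J$ have no common zero.

Finally, countably many graphs of the resulting branches cover $\{(P,\gamma):P\notin\mathcal Z,\ \gamma\in\mathbb R,\ N=0\}$. On each, the iteration map has a locally Lipschitz inverse. This proves the last assertion. □

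## VII. Global Convergence

*Theorem 10 (Global Convergence for Every Spectrum):* Let $A$ be any Hermitian matrix, let $1\le p<n$, and fix $\eta>0$ in Definition 1. There is a closed set $\mathcal E\subset Gr(n,p)$ of Hausdorff dimension at most $D-1$ such that every run of Algorithm 2 starting outside $\mathcal E$ converges, at least geometrically, to a minimal invariant subspace. One set $\mathcal E$ serves for all choices of admissible steps.

*Proof:* By Proposition 4, only minimality needs proof. If $\lambda_1=\lambda_p$, Lemma 5 permits the choice
$$\mathcal E=\{\lfloor X\rfloor:\det(X^H\Pi X)=0\}.$$
If $\lambda_{p+1}=\lambda_n$, use the complements. Now assume (13).

Let $\mathcal W$ be the set of starts from which some run visits $\mathcal T\cup\mathcal Z$. By Propositions 7 and 9, it is a countable union of thin sets. Let $\mathcal B$ be the set of starts from which some run has a nonminimal limit. Finite runs end in $\mathcal Z$, so $\mathcal B\subset\mathcal W$. Take $\mathcal E$ to be the closure of $\mathcal B$. It suffices to prove $\mathcal E\subset\mathcal W$.

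Suppose $X_0\in\mathcal E\setminus\mathcal W$. Choose runs with nonminimal limits whose starts tend to $X_0$. The leading coefficient of $N$ is nonzero at $X_0$, so their first steps are bounded. They exceed $1/(2L)$ by Lemma 3. Conditions S1) and S2) are preserved under limits, so a subsequence of these steps tends to an admissible step at $X_0$.

That step leads to a point $X_1\in\mathcal E$, and $X_1\notin\mathcal W$ because $X_0\notin\mathcal W$. Repetition produces a run contained in $\mathcal E$. On $\mathcal B$, and hence on $\mathcal E$, the cost is at least the second lowest critical value of $f$. This run therefore has a nonminimal limit. Thus $X_0\in\mathcal B\subset\mathcal W$, a contradiction. □

*Remark:* The successful starts contain an open dense set of full measure. The dimension bound cannot be lowered in general: for real scalars, $p=1$ and $\lambda_1<\lambda_2$, the unsuccessful starts form a projective hyperplane.

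## VIII. A Shifted Iteration

The failure in Theorem 6 comes from the right-hand factor in (9), which is a different matrix for each eigenvalue. It disappears on the curve
$$\gamma\mapsto\lfloor X-\gamma(A-\bar\lambda I)X\rfloor,\qquad\bar\lambda=\operatorname{tr}\{H\}/p.$$
This curve also has initial velocity $-R$, and its points for $\gamma>0$ have the form $\lfloor(\tau I-A)X\rfloor$. The value of $\tau$ below is an exact shift in the sense of Sorensen [16]. Progress is measured by a determinant, as in [17].

*Algorithm 11 (Shifted Block Descent):*

1) Choose $X$ with $X^HX=I$.
2) If $R=0$, then stop.
3) Let $\tau$ be the largest eigenvalue of the compression of $A$ to $\mathcal K=\lfloor[X\ \ AX]\rfloor$.
4) Replace $X$ by an orthonormal basis of $\lfloor(\tau I-A)X\rfloor$. Go to Step 2.

No spectral bounds are needed as input. For $p=1$, Step 4 gives the minimizer of the Rayleigh quotient on $\mathcal K$, which is again the iterate of [11, Algorithm 27].

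*Theorem 12 (Convergence From Every Nonorthogonal Start):* Assume that $\lambda_p<\lambda_{p+1}$ and that $V^HX_0$ is invertible. Then every iterate of Algorithm 11 has dimension $p$, the cost does not increase, and the algorithm can stop only at $\lfloor V\rfloor$. With $\omega_k=|\det(V^HX_k)|^2$,
$$\omega_{k+1}^{-1}-1\le\Big(\frac{\lambda_n-\lambda_{p+1}}{\lambda_n-\lambda_p}\Big)^2(\omega_k^{-1}-1),\tag{15}$$
$$f(X_k)-f(V)\le\frac{L\log(1/\omega_0)}{2(k+1)}.\tag{16}$$

*Proof:* Consider an iterate $X$ with $\omega=|\det(V^HX)|^2>0$. If it is invariant, the gap forces $\lfloor X\rfloor=\lfloor V\rfloor$. Otherwise $\dim\mathcal K>p$. The eigenvalues $\vartheta_1\le\vartheta_2\le\cdots$ of the compression $A_{\mathcal K}$ satisfy $\vartheta_i\ge\lambda_i$. Hence $\lambda_{p+1}\le\tau\le\lambda_n$.

For $t>\lambda_p$, the matrix $V^H(tI-A)X$ is invertible. The subspace $\lfloor(tI-A)X\rfloor$ thus has dimension $p$, and its overlap is $\omega/g(t)$, where
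$$g(t)=\frac{\det(X^H(tI-A)^2X)}{\prod_{i\le p}(t-\lambda_i)^2}.$$
Since $AX=A_{\mathcal K}X$, the Cauchy–Binet formula in an eigenbasis of $A_{\mathcal K}$ writes $g(t)$ as a convex combination, with weights independent of $t$, of the products
$$\prod_{i\le p}\Big(\frac{t-\vartheta_{j_i}}{t-\lambda_i}\Big)^2,\qquad j_1<\cdots<j_p.$$
Each ratio is nonnegative and nondecreasing for $t\ge\tau$. Therefore $g(\tau)\le g(\lambda_n)$.

Now apply Cauchy–Binet in the eigenbasis of $A$. It gives
$$g(\lambda_n)=\sum_{\mathbf j}w_{\mathbf j}\alpha_{\mathbf j}^2,\qquad \alpha_{\mathbf j}=\prod_{i\le p}\frac{\lambda_n-\lambda_{j_i}}{\lambda_n-\lambda_i}\in[0,1],$$
where the weights $w_{\mathbf j}$ are the squared moduli of the $p$-by-$p$ minors of $X$. The index $(1,\dots,p)$ has weight $\omega$. Every other index has $\alpha_{\mathbf j}\le(\lambda_n-\lambda_{p+1})/(\lambda_n-\lambda_p)$. This proves (15).

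Let $\theta_1\le\cdots\le\theta_p$ be the eigenvalues of $H$. Since $\theta_i\ge\lambda_i$,
$$g(\lambda_n)\le\sum_{\mathbf j}w_{\mathbf j}\alpha_{\mathbf j}=\prod_{i\le p}\frac{\lambda_n-\theta_i}{\lambda_n-\lambda_i}\le\exp\{-2(f(X)-f(V))/L\}.$$
Taking logarithms and telescoping gives
$$\sum_{j\le k}(f(X_j)-f(V))\le\tfrac12L\log(1/\omega_0).$$

Finally, $G=\tau I-A_{\mathcal K}$ is positive semidefinite and injective on $\lfloor X\rfloor$. Its Rayleigh quotient at $Gx$ is at least that at $x$, by the Cauchy–Schwarz inequality. The Courant–Fischer principle shows that no eigenvalue of $H$ increases in a step. The costs are therefore nonincreasing, and (16) follows. □

The quantity $\omega_k^{-1}-1$ bounds the sum of the squared tangents of the principal angles between $\lfloor X_k\rfloor$ and $\lfloor V\rfloor$. Thus (15) gives linear convergence of the subspaces.

## IX. Discussion

Theorem 10 needs no spectral hypothesis because Lemma 8 holds for all positive $h_i$, including equal ones, and because the charts of Section III allow manifolds of saddle points.

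Condition S2) serves only to prevent infinitely many long jumps between saddle points of equal cost. Whether it can be removed when sums of eigenvalues coincide is not settled here. The constants in Proposition 4 depend on the run, so an explicit iteration bound is obtained only for Algorithm 11. No claim is made about the Armijo rule of [11] or about general cost functions.

## X. Conclusion

Block steepest descent with an admissible exact line search reaches a minimal invariant subspace of every Hermitian matrix from an open set of starts of full measure. In the presence of a gap, nonorthogonality is sufficient precisely when the wanted or the unwanted eigenvalues are all equal. The shifted iteration removes that restriction and converges at an explicit rate from every nonorthogonal start.
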